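\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\np}{\mathsf{NP}}
\newcommand{\pp}{\mathsf{PP}}
\newcommand{\safcpol}{\textsf{SAFC-POL}}
\newcommand{\safcval}{\textsf{SAFC-VAL}}
\newcommand{\emajsat}{\textsf{E-MAJSAT}}
\newcommand{\majsat}{\textsf{MAJSAT}}
\newcommand{\val}{\mathbb{V}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\places}{\mathit{pl}}
\newcommand{\pre}[1]{{}^\bullet #1}
\newcommand{\post}[1]{#1^\bullet}

\title{A Short Proof of $\np^{\pp}$-Completeness for Safe Acyclic
  Free-Choice Decision Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of a theorem of Wittbold, Bernemann, Heckel,
  Heindel and K\"onig: for stochastic decision Petri nets that are safe,
  acyclic and free-choice, it is $\np^\pp$-complete to decide whether
  some constant policy has expected reward above a given threshold. All
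  numbers in an instance are rationals in binary. Both bounds follow
  from one elementary lemma, which resolves the conflicts of the net
  before it is run. For the lower bound we encode a CNF formula by two
  layers of transitions, with no use of Bayesian networks. This also
  shows that hardness holds for unit rates, a single rewarded set of
  places and threshold $1/2$.
\end{abstract}

\section{Introduction}

Stochastic Petri nets describe systems that are both concurrent and
random. Wittbold et al.~\cite{WBHHK} extended them to stochastic decision
Petri nets (SDPNs), in which an agent can switch off certain transitions
and is rewarded for the places that get marked. Their main theorem
concerns safe, acyclic and free-choice (SAFC) nets and constant policies,
where the agent decides once, before the run. It states that the problem
\safcpol\ of deciding whether some such policy beats a given threshold is
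$\np^\pp$-complete.

The only proof known to us is the original one. Its lower bound rests on
a chain of reductions: from the satisfiability problem
\emajsat~\cite{LGM} to the MAP problem for Bayesian networks~\cite{PD},
from there to a restricted conditional form of MAP, and finally to nets
that simulate a Bayesian network node by node. Its upper bound simulates
the net step by step, rescales the payoff and then corrects the
acceptance threshold, under the assumption that fair coins can reproduce
each random step.

The contribution of this paper is a proof without these intermediate
stages. One lemma expresses the value of a policy as an average over
independent local choices. The upper bound is then a sign test for a sum
of integers. The lower bound is a direct encoding of \emajsat: a first
layer of transitions assigns the variables, and a second layer detects
the \emph{first} true literal of each clause. Insisting on the first one
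keeps the net safe. There are no probability tables, no conditional
probabilities and no change of threshold. The only result we import is
the completeness of \emajsat, on which the original proof also depends.
As in~\cite{WBHHK}, the argument shows in addition that evaluating a given
constant policy is $\pp$-complete, for which we use \majsat.

All proofs are given in full in Section~\ref{sec:complexity}.

\section{Preliminaries}

\paragraph*{Complexity Classes:}
A language is in $\pp$ if some polynomial-time machine with fair coins
accepts exactly its words with probability greater than $1/2$. The class
$\np^\pp$ is $\np$ with an oracle in $\pp$. Hardness refers to
polynomial-time many-one reductions.

Let $\psi$ be a formula in conjunctive normal form (CNF), with clauses of
any length, whose variables are split into two sets $X$ and $Y$. For an
assignment $\alpha$ to $X$, let $\rho(\alpha)$ be the fraction of
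assignments to $Y$ that, together with $\alpha$, satisfy $\psi$.
\begin{itemize}
\item \emajsat\ asks whether $\rho(\alpha)>1/2$ for some $\alpha$. It is
  $\np^\pp$-complete \cite[Section~1.4 and Appendix]{LGM}.
\item \majsat\ is the case $X=\emptyset$. It is $\pp$-complete, a
  classical result of Gill and Simon (see \cite[Section~1.4]{LGM}).
\end{itemize}

\paragraph*{Stochastic Petri Nets:}
A net has finite sets $P$ of places and $T$ of transitions, and an
initially marked set $m_0\subseteq P$. Each transition $t$ has a pre-set
$\pre t\subseteq P$, a post-set $\post t\subseteq P$ and a rate
$\Lambda(t)>0$. It is enabled if every place of $\pre t$ holds a token.
Firing it removes one token from each place of $\pre t$ and adds one to
each place of $\post t$. In each step, one enabled transition is fired,
chosen with probability proportional to its rate. A \emph{run} $\mu$
continues as long as some transition is enabled, and $\places(\mu)$ is the
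set of places that are marked at some time during $\mu$, including the
start. A net is \emph{SAFC} if it is
\begin{itemize}
\item \emph{safe}: no reachable marking has two tokens on one place;
\item \emph{acyclic}: the directed graph of its arcs has no cycle;
\item \emph{free-choice}: any two pre-sets are equal or disjoint.
\end{itemize}
We take all pre-sets to be non-empty. This loses nothing: in a safe net, a
transition with empty pre-set also has empty post-set, and deleting it
does not change the distribution of $\places(\mu)$.

\section{Stochastic decision Petri nets}

We recall the model of~\cite{WBHHK}, restricted to constant policies.

\begin{definition}
  An SDPN $N$ is a stochastic Petri net with a set $C\subseteq T$ of
  controllable transitions and a reward function $R$ on sets of places. A
  constant policy is a set $D\subseteq C$, and $N_D$ is the net with the
  transitions in $D$ deleted. The value of $D$ is
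  \[
    \val^D=\mathbb{E}\big[V(\places(\mu))\big],
    \qquad\text{where}\qquad V(M)=\sum_{Q\subseteq M}R(Q)
  \]
  and $\mu$ is a random run of $N_D$.
\end{definition}

In an input, $R$ is given by the list of its non-zero entries, which may
be negative. Rates, rewards and thresholds are rationals in binary. Given
an SDPN that is SAFC and a threshold $p>0$, there are two problems:
\begin{itemize}
\item \safcval: for a given $D\subseteq C$, is $\val^D>p$?
\item \safcpol: is there a $D\subseteq C$ with $\val^D>p$?
\end{itemize}

\section{Complexity analysis for SAFC decision nets}
\label{sec:complexity}

\subsection{Resolving conflicts in advance}

Fix an SAFC decision net $N$ and a policy $D$. A \emph{cell} is a maximal
set $K$ of transitions of $N_D$ with the same pre-set, and
$\Lambda(K)=\sum_{t\in K}\Lambda(t)$. Different cells have disjoint
pre-sets. A \emph{selection} is a set $\sigma$ consisting of exactly one
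transition from each cell. We draw it by choosing $t\in K$ with
probability $\Lambda(t)/\Lambda(K)$, independently for each cell, so that
\[
  \mP^D(\sigma)=\frac{\prod_{t\in\sigma}\Lambda(t)}{\prod_K\Lambda(K)}.
\]
Let $M(\sigma)$ be the least set $M\supseteq m_0$ such that
$\pre t\subseteq M$ implies $\post t\subseteq M$ for all $t\in\sigma$. It
can be computed in polynomial time by applying this rule until nothing
changes.

\begin{lemma}\label{lem:selection}
  $\val^D=\sum_\sigma \mP^D(\sigma)\,V(M(\sigma))$, where $\sigma$ ranges
  over all selections.
\end{lemma}

\begin{proof}
  \emph{No cell fires twice.} It suffices to show that in a finite firing
  sequence no place $q$ receives two tokens, counting an initial one.
  Erase from the sequence all transitions that have no path to $q$. If a
  transition is kept, then so are all producers of its input places, so
  what remains is still a firing sequence. It contains every producer of
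  $q$ that occurred and, by acyclicity, no consumer of $q$. At its end,
  $q$ therefore holds all the tokens it ever received, and by safety
  there is at most one. In particular, all runs are finite.

  \emph{The choices can be drawn first.} Draw $\sigma$. Then repeatedly
  pick an enabled cell $K$ with probability proportional to $\Lambda(K)$
  and fire its member in $\sigma$. Consider a run $t_1\dots t_n$ of $N_D$.
  Let $K_i$ be the cell of $t_i$, and let $\lambda_i$ be the total rate of
  the transitions enabled before step $i$. The $K_i$ are distinct, so the
  procedure produces this run with probability
  \[
    \prod_{i=1}^n\frac{\Lambda(t_i)}{\Lambda(K_i)}\cdot
    \prod_{i=1}^n\frac{\Lambda(K_i)}{\lambda_i}
    =\prod_{i=1}^n\frac{\Lambda(t_i)}{\lambda_i},
  \]
  which is its probability in $N_D$.

  \emph{Every run $\mu$ produced from $\sigma$ has
  $\places(\mu)=M(\sigma)$.} Induction along $\mu$ gives
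  $\places(\mu)\subseteq M(\sigma)$. Conversely, let $t\in\sigma$ and
  $\pre t\subseteq\places(\mu)$. No other member of $\sigma$ takes tokens
  from $\pre t$, so $t$ must fire, or it would be enabled at the end of
  $\mu$. Hence $\post t\subseteq\places(\mu)$, and the minimality of
  $M(\sigma)$ gives $M(\sigma)\subseteq\places(\mu)$. \qed
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
  \safcval\ is in $\pp$, and \safcpol\ is in $\np^\pp$.
\end{proposition}

\begin{proof}
  Multiply all rates, all rewards and $p$ by a common denominator. This
  makes them integers and does not change the answer. For
  $\sigma\subseteq T$, let
  \[
    F(\sigma)=\big(V(M(\sigma))-p\big)\prod_{t\in\sigma}\Lambda(t)
  \]
  if $\sigma$ is a selection, and $F(\sigma)=0$ otherwise. This integer is
  computable in polynomial time, so $|F(\sigma)|\le 2^b$ for a fixed
  polynomial $b$ in the input length. By Lemma~\ref{lem:selection},
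  \[
    \sum_{\sigma\subseteq T}F(\sigma)=(\val^D-p)\prod_K\Lambda(K).
  \]
  Use fair coins to draw $\sigma\subseteq T$ and
  $j\in\{1,\dots,2^{b+1}\}$ uniformly, and accept iff
  $j\le 2^b+F(\sigma)$. The acceptance probability is
  $\frac12+2^{-|T|-b-1}\sum_\sigma F(\sigma)$, which exceeds $\frac12$ iff
  $\val^D>p$. For \safcpol, guess $D$ and ask one \safcval\ query. \qed
\end{proof}

\begin{remark}
  In~\cite{WBHHK} the machine is assumed to be able to simulate the random
  choices of the net exactly, even if their probabilities are irrational.
  With such coins no scaling is needed. Draw $\sigma$ according to $\mP^D$
  and accept with probability $\frac12+(V(M(\sigma))-p)/(2B)$, where
  $B=p+\sum_Q|R(Q)|$.
\end{remark}

\subsection{The lower bound}

Let $\psi$ be a CNF formula over $X\uplus Y$. We may assume that every
variable occurs in $\psi$, and we identify $\neg\neg v$ with $v$. The net
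$N_\psi$ consists of the following parts (see Figure~\ref{fig:clause}).
\begin{itemize}
\item Each variable $v$ has an initially marked place $p_v$ and two
  transitions $t_v,t_{\neg v}$ with pre-set $\{p_v\}$. These are
  controllable iff $v\in X$.
\item Each clause $c=\ell_1\lor\dots\lor\ell_k$ has a place $g_c$ and
  uncontrollable transitions $u_{c,1},\dots,u_{c,k}$ with post-set
  $\{g_c\}$. The transition $u_{c,j}$ waits for the literals in
  \[
    W_{c,j}=\{\neg\ell_1,\dots,\neg\ell_{j-1},\ \ell_j\}.
  \]
  That is, for each $\ell\in W_{c,j}$ there is a fresh place with an arc
  from $t_\ell$ and an arc to $u_{c,j}$.
\end{itemize}
All rates are $1$. The set $G$ of all places $g_c$ has reward $1$, and
every other set has reward $0$. The net can be built in polynomial time.

\begin{figure}[t]
  \centering
  \begin{tikzpicture}[>=stealth,yscale=0.85,
      pl/.style={circle,draw,thick,minimum size=5mm,inner sep=0pt},
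      tr/.style={rectangle,draw,thick,minimum size=4mm}]
    \node[pl,label=left:$p_x$] (px) at (0,0) {$\bullet$};
    \node[pl,label=right:$p_y$] (py) at (4,0) {$\bullet$};
    \node[tr,double,label=left:$t_x$] (tx) at (-1,-1) {};
    \node[tr,double,label=left:$t_{\neg x}$] (tnx) at (1,-1) {};
    \node[tr,label=right:$t_y$] (ty) at (3,-1) {};
    \node[tr,label=right:$t_{\neg y}$] (tny) at (5,-1) {};
    \node[pl] (a) at (-1,-2) {};
    \node[pl] (b) at (1,-2) {};
    \node[pl] (d) at (3,-2) {};
    \node[tr,label=left:$u_{c,1}$] (u1) at (-1,-3) {};
    \node[tr,label=right:$u_{c,2}$] (u2) at (2,-3) {};
    \node[pl,fill=yellow!50,label=below:$g_c$] (g) at (0.5,-3.7) {};
    \foreach \s/\e in {px/tx,px/tnx,py/ty,py/tny,tx/a,tnx/b,ty/d,
                       a/u1,b/u2,d/u2,u1/g,u2/g}
      \draw[->] (\s) -- (\e);
  \end{tikzpicture}
  \caption{The net for the clause $c=x\lor y$ with $x\in X$ and $y\in Y$.
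    A double border indicates a controllable transition.}
  \label{fig:clause}
\end{figure}

\begin{proposition}\label{prop:lower}
  The net $N_\psi$ is SAFC and satisfies
  $\max_{D\subseteq C}\val^D=\max_\alpha\rho(\alpha)$.
\end{proposition}

\begin{proof}
  The net is layered, hence acyclic. The transitions $t_v,t_{\neg v}$ have
  equal pre-sets and no other pre-sets meet, so it is free-choice. At most
  one of $t_v,t_{\neg v}$ fires, and at most once. So each fresh place
  receives at most one token, and each $u_{c,j}$ fires at most once. For
  $i<j$, the transition $u_{c,i}$ waits for $\ell_i$ while $u_{c,j}$ waits
  for $\neg\ell_i$, so they cannot both fire. Thus $g_c$ also receives at
  most one token, and the net is safe.

  Fix $D$ and a random selection $\sigma$, and let
  $L=\{\ell\mid t_\ell\in\sigma\}$. The set $L$ consists of a uniformly
  random assignment to $Y$ and, independently, a possibly partial
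  assignment to $X$. Each $u_{c,j}$ is a cell by itself and so belongs to
  $\sigma$. By Lemma~\ref{lem:selection}, $\val^D$ is therefore the
  probability of the event
  \begin{equation}
    \text{for every clause $c$ there is a $j$ with }W_{c,j}\subseteq L.
    \tag{$*$}
  \end{equation}

  If $(*)$ holds, then $L$ contains a literal of every clause. Condition
  on the $X$-part of $L$ and extend it in any way to a total assignment
  $\alpha$ to $X$. Then $(*)$ has conditional probability at most
  $\rho(\alpha)$. Hence $\val^D\le\max_\alpha\rho(\alpha)$ for every $D$.

  Conversely, given $\alpha$, let $D$ consist of the $t_\ell$ for the
  literals $\ell$ over $X$ that are false under $\alpha$. Then $L$ is a
  total assignment extending $\alpha$. Whenever it satisfies $\psi$, the
  position $j$ of the first true literal in each clause witnesses $(*)$.
  Hence $\val^D\ge\rho(\alpha)$. \qed
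\end{proof}

\begin{theorem}
  \safcpol\ is $\np^\pp$-complete and \safcval\ is $\pp$-complete. Both
  remain hard if all rates are $1$, the only non-zero reward is a reward
  of $1$ for one set of places, $p=1/2$, and no directed path in the net
  contains more than two transitions.
\end{theorem}

\begin{proof}
  Membership is Proposition~\ref{prop:upper}. By
  Proposition~\ref{prop:lower}, the map $\psi\mapsto(N_\psi,1/2)$ reduces
  \emajsat\ to \safcpol. For $X=\emptyset$ the only policy is
  $D=\emptyset$, so it also reduces \majsat\ to \safcval. The nets
  $N_\psi$ meet the stated restrictions. \qed
\end{proof}

\section{Conclusion}

We have reproved the $\np^\pp$-completeness of the constant-policy problem
for SAFC decision nets. After its conflicts are resolved in advance, such
a net computes a monotone closure, and two layers of this closure already
evaluate a CNF formula.

\paragraph*{Related Work:}
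The model and the two completeness results are due to Wittbold et
al.~\cite{WBHHK}. We keep several of their devices: a controllable pair of
transitions for each existential variable, private copies of places to
obtain free choice, one rewarded set of goal places, and the conversion of
a payoff into an acceptance probability. Their work also gives a
translation from suitably restricted nets back to Bayesian networks and an
SMT-based algorithm, neither of which is our subject. The problem
\emajsat\ is due to Littman, Goldsmith and Mundhenk~\cite{LGM}, and Park
and Darwiche~\cite{PD} reduced it to MAP.

Encoding a variable as a choice between two transitions is standard in
hardness proofs for nets, see for instance~\cite{CEP}. Splitting a
disjunction according to its first true member is the usual way to make a
union disjoint, familiar from Karp and Luby~\cite{KL}. The sign test in
Proposition~\ref{prop:upper} is the characterization of $\pp$ by
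gap-definable functions~\cite{FFK}, written out.

Lemma~\ref{lem:selection} is an elementary instance of a known principle,
namely that without confusion the order of concurrent firings does not
affect the probability of an outcome~\cite{AB,EHS}. A corresponding
product formula underlies the algorithm in~\cite{WBHHK}, and fixing the
outcomes of conflicts beforehand is known as routing~\cite{GHM}. For the
different problem of expected execution time, Meyer, Esparza and
Offtermatt~\cite{MEO} proved $\mathsf{\#P}$-hardness on sound acyclic
free-choice workflow nets, also with unit weights.

\paragraph*{Future Work:}
Wittbold et al.\ state their upper bound more generally, for nets whose
runs have polynomially bounded length. We do not treat that class. Our
exact count relies on the common denominator $\prod_K\Lambda(K)$, and it
would be interesting to know which nets beyond SAFC admit a similar one.

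\end{document}
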